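# Optimal Bandwidth and Pooling for Kernel Density Functionals Estimation in Many Populations

Claude

*Autonomous unpublished manuscript*

Kernel estimators of $\int f^2$ and $\int xf^2$ are used to compare populations that share an unknown base density. Their bandwidths have been optimized one sample at a time. We ask what can be achieved when $k$ samples of size $n$ are used together, and whether it pays to align the samples and pool them. Let the samples lie in $\mathbb R^d$ and have unknown locations. Let the base density be bounded, have bounded variance, and range over a sufficiently large Sobolev ball of known order $s>0$. We determine the minimax mean square error for $\int f^2$, up to constants, for all $k\ge1$ and $n\ge2$. On the line it is of order $(kn)^{-1}+(kn^2)^{-4s/(4s+1)}$ and is attained by within-sample differences, so no method of alignment improves the rate. For $d\ge2$ and $s>d/4$, a new pooled estimator improves on every kernel average of within-sample differences for suitable $k$. The largest gain is logarithmic when $d=2$ and a power of $n$ when $d\ge3$. For $d=1$, with $xf$ as smooth as $f$, we also find the minimax rate for both functionals of one population when the others have unknown locations and scales.

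## 1. Introduction

Consider $k$ populations whose densities belong to one location-scale family. The scale of a population with density $f$ is inversely proportional to $U_1=\int f^2(x)dx$, and its location can be measured by $U_2/U_1$, where $U_2=\int xf^2(x)dx$. Ahmad [1] based estimators of location and scale on these functionals. Chen [2], motivated by tests that compare the populations without knowing the base density, studied kernel estimators of $U_1$ and $U_2$ and derived optimal bandwidths of order $n^{-2/5}$ for a sample of size $n$.

The theory for one sample is well developed. Hall and Marron [3] analyzed the kernel estimator of $U_1$ without diagonal terms. Bickel and Ritov [4] found that root-$n$ estimation requires smoothness $1/4$. For smoothness $s$ in dimension $d$, the optimal mean square error (MSE) is of order $n^{-1}+n^{-8s/(4s+d)}$; see also Birgé and Massart [5] and Laurent [6]. Giné and Nickl [7] showed that on the line the simple kernel estimator attains this rate.

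With several samples, the customary approach is to estimate the locations and pool the residuals. Koul et al. [8] estimated the scale parameter of rank analysis, which for Wilcoxon scores is proportional to $1/U_1$, from the residuals of a linear model of fixed dimension. When $k$ grows, the locations become incidental parameters in the sense of Neyman and Scott [9]. Hall and Yao [10], Delaigle et al. [11], and Hart and Cañette [12] estimated error distributions from many small groups by using within-group contrasts. Bigot et al. [13] and Bandeira et al. [14] obtained minimax rates for recovering a whole intensity or signal from randomly shifted copies.

These results leave a basic question open. Among $N=kn$ observations there are about $Nn$ within-sample pairs and about $N^2$ pairs in all. How much of the information in the between-sample pairs survives when the locations are unknown? To our knowledge this has not been studied for density functionals. We answer it for all $k$, $n$, $s$, and $d$, including the logarithmic factors. The case $k=1$ is the classical rate above.

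Section 2.1 gives the minimax MSE. Section 2.2 presents two estimators that attain it, and Section 2.3 shows when pooling is useful. Section 2.4 treats $U_1$ and $U_2$ under unknown locations and scales. Section 3 compares the rates in a special case. All proofs are in the appendices.

## 2. Main Results

### 2.1. Optimal Bandwidth and Minimax Error

We observe
$$X_{aj}=\mu_a+\varepsilon_{aj},\qquad a=1,\dots,k,\quad j=1,\dots,n,\tag{1}$$
where the $\mu_a\in\mathbb R^d$ are unknown and the $\varepsilon_{aj}$ are independent with density $f$. Write $R(g)=\int g^2$, $\tilde g(t)=\int e^{it\cdot x}g(x)dx$, and $\|g\|_{H^s}^2=(2\pi)^{-d}\int(1+|t|^2)^s|\tilde g|^2$. Let $\mathcal F$ be the class of densities with
$$\|f\|_\infty\le M,\qquad \int|x|^2f(x)dx\le M,\qquad \|f\|_{H^s}^2\le M.$$

Throughout, $s>0$ and $M$ are known, and $M$ exceeds a constant $M_0(s,d)$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $s,d,M$ and, where one is fixed, the kernel. The minimax MSE over all estimators is
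$$\mathrm{MSE}^*=\inf_{\widehat U}\ \sup_{f\in\mathcal F,\ \mu_1,\dots,\mu_k}E(\widehat U-U_1)^2 .$$

Put $N=kn$ and $q=4s+d$, and define the *oracle*, *within-sample*, and *between-sample* bandwidths
$$h_O=N^{-2/q},\qquad h_W=(Nn)^{-1/q},\qquad h_B=\Big\{n\log\Big(1+\frac1{nh_O^2}\Big)\Big\}^{-1/2}.\tag{2}$$
The first would be optimal if the locations were known.

**Theorem 1.** *In model (1), uniformly over $k\ge1$ and $n\ge2$,*
$$\mathrm{MSE}^*\asymp\frac1N+\min(h_W,h_B)^{4s}.\tag{3}$$

The proof is given in Appendix A.

*Remarks.* (1) The lower bound holds even if $f$ is known to be even and every $\mu_a$ is known to lie in $[-1,1]^d$.

(2) Replacing $n$ by a fixed multiple changes (3) by a bounded factor. Since observations can be discarded, the theorem extends to unequal sample sizes with bounded ratios.

### 2.2. Within-Sample and Between-Sample Estimators

Let $K_h(x)=h^{-d}K(x/h)$. Averaging the estimator of [2, 3] over the samples gives
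$$\widehat U_W(h)=\frac1{kn(n-1)}\sum_{a=1}^k\sum_{j\ne l}K_h(X_{aj}-X_{al}).\tag{4}$$
We take $K$ even, with $\tilde K$ integrable, $|\tilde K|\le1$, and $|1-\tilde K(t)|\le C|t|^{2s}$. The choice $\tilde K(t)=1\{|t|\le1\}$ works for all $s$, and the Gaussian kernel works for $s\le1$. Let $\mathrm{MSE}_W^*$ be the infimum of the maximal MSE of (4) when $K_h$ is replaced by an arbitrary bounded even function.

**Proposition 2.** *The maximal MSE of $\widehat U_W(h_W)$ is at most $C(N^{-1}+h_W^{4s})$. Moreover, $\mathrm{MSE}_W^*\asymp N^{-1}+h_W^{4s}$.*

Appendix B contains the proof.

To use between-sample pairs, we must remove the factor $e^{it\cdot\mu_a}$ from the characteristic function of each sample. Substituting an estimate of $\mu_a$ leaves a bias that does not decrease with $k$. We instead use the Poisson product device for unbiased estimation of an exponential, which comes from Monte Carlo simulation [15, 16].

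Let $n\ge3$, $m=\lfloor n/3\rfloor$, and $\lambda=m/4$. Take three disjoint blocks of size $m$ from sample $a$. Let $A_a$ be the coordinatewise median of the first block, and denote the other two by $(X'_{aj})$ and $(X''_{aj})$. With independent Poisson variables $\nu_a$ of mean $\lambda$, set
$$Z_a(t)=\Big\{\frac1m\sum_{j=1}^me^{it\cdot(X''_{aj}-A_a)}\Big\}\prod_{j=1}^{\min(\nu_a,m)}\Big(1-\frac{it\cdot(X'_{aj}-A_a)}{\lambda}\Big).$$
Let $\widehat U_B(h)$ be the truncation to $[0,M]$ of
$$\frac1{k(k-1)(2\pi)^d}\sum_{a\ne b}\int_{|t|\le1/h}Z_a(t)\overline{Z_b(t)}\,dt.\tag{5}$$

**Proposition 3.** *There is a constant $C_0$ such that, whenever $n\ge3$ and $h_B<h_W$, the maximal MSE of $\widehat U_B(C_0h_B)$ is at most $C(N^{-1}+h_B^{4s})$.*

The proof is in Appendix C. The condition $h_B<h_W$ forces $k\ge2$. Averaging over the $\nu_a$ removes the randomization without increasing the MSE.

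### 2.3. The Gain from Pooling

**Corollary 4.** *(i) If $d=1$, then for every $s>0$,*
$$\mathrm{MSE}^*\asymp\mathrm{MSE}_W^*\asymp(kn)^{-1}+(kn^2)^{-4s/(4s+1)}.$$
*In particular, $\mathrm{MSE}^*=O(1/N)$ if and only if $k=O(n^{4s-1})$.*

*(ii) If $d\ge2$ and $s>d/4$, then*
$$\mathrm{MSE}^*\asymp N^{-1}+\min\big\{(n\log n)^{-2s},\,(Nn)^{-4s/q}\big\}.\tag{6}$$
*In particular, $\mathrm{MSE}^*=O(1/N)$ if and only if $N=O((n\log n)^{2s})$, and*
$$\sup_{k\ge1}\frac{\mathrm{MSE}_W^*}{\mathrm{MSE}^*}\asymp\big(n^{d-2}\log^dn\big)^{2s/q}.\tag{7}$$

This is proved in Appendix D.

*Remarks.* (1) The role of the dimension has a simple explanation. Within-sample pairs fail to give the rate $1/N$ only when $h_W$ is of smaller order than $n^{-1/d}$. Samples can be aligned to a precision of about $n^{-1/2}$. These two scales cross at $d=2$.

(2) The estimator (4) has the bias of the one-sample estimator and $1/k$ times its variance. Hence the optimal bandwidth for $U_1$ in [2] should be multiplied by $k^{-1/5}$, and the Normal scale rule becomes $8^{1/5}\widehat\sigma(kn^2)^{-1/5}$. For $d=s=1$, part (i) shows that this order of bandwidth is rate optimal among all estimators.

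### 2.4. Unknown Locations and Scales

Now let $d=1$ and
$$X_{aj}=\mu_a+\sigma_a\varepsilon_{aj},\qquad \mu_1=0,\quad\sigma_1=1,\tag{8}$$
where $\mu_a\in\mathbb R$ and $\sigma_a>0$ are unknown and unrestricted for $a\ge2$. Thus $f$ is the density of the first population, and the others share only its shape.

**Theorem 5.** *In model (8), let $f$ range over the members of $\mathcal F$ with $\|xf\|_{H^s}^2\le M$. Uniformly over $k\ge1$ and $n\ge2$, the minimax MSE for each of $U_1$ and $U_2$ is of order*
$$n^{-1}+(kn^2)^{-4s/(4s+1)}.$$

The estimators and the proof are in Appendix E. For $s<1/4$, neither functional can be estimated at rate root-$n$ from its own sample. With the help of the other populations, both can be, exactly when $k$ is at least of order $n^{1/(4s)-1}$.

## 3. Comparison Study

Table 1 specializes Proposition 2 and Corollary 4 to $s=1$, the smoothness that corresponds to the bandwidth $n^{-2/5}$ of [2]. Its entries are orders of magnitude derived from those results; no simulation is involved.

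Table 1: Regimes for estimation of $U_1$ when $s=1$.

| $d$ | $\mathrm{MSE}_W^*\asymp1/N$ for $k$ up to | $\mathrm{MSE}^*\asymp1/N$ for $k$ up to | Then $\mathrm{MSE}^*\asymp(n\log n)^{-2}$ for $k$ up to | $\mathrm{MSE}^*$ for larger $k$ |
|---|---|---|---|---|
| 1 | $n^3$ | $n^3$ | no such range | $(kn^2)^{-4/5}$ |
| 2 | $n$ | $n\log^2n$ | $n\log^3n$ | $(kn^2)^{-2/3}$ |
| 3 | $n^{1/3}$ | $n\log^2n$ | $n^{3/2}\log^{7/2}n$ | $(kn^2)^{-4/7}$ |

The last row shows a plateau: the number of populations can grow by a factor exceeding $\sqrt n$ with no improvement in the order of the minimax error. In this range the bandwidth has reached the limit of alignment, and the within-sample pairs are still too few to take over.

## 4. Discussion

The lower bound has to exclude every method of alignment, including methods that match the fine oscillations of one sample with those of another. We place the oscillations in a region where the base density is flat. Conditioning on the observations outside that region then gives an exact expression for the second moment of the likelihood ratio. It is bounded by two factors, which produce $h_W$ and $h_B$, respectively.

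The logarithm in $h_B$ arises in the same way in both bounds. At the relevant frequencies $t$, correcting for an unknown location inflates the variance by at most $e^{C|t|^2/n}$. Conversely, uncertainty about the location attenuates the between-sample signal by a factor of at most $e^{-c|t|^2/n}$.

We have not treated sharp constants, adaptation to unknown $s$, or strongly unbalanced designs.

## 5. Conclusion

On the line, the optimal bandwidth for $\int f^2$ is governed by the number of within-sample pairs, and pooling cannot improve the minimax rate. In two or more dimensions, with $s>d/4$, pooling can improve on kernel averages of within-sample differences, and (7) gives the exact order of the largest gain.

## Appendices

We first record some facts about (2). Put $L=\log(1+1/(nh_O^2))$, so that
$$h_B^{-2}=nL,\qquad N^{4/q}=h_O^{-2}=n(e^L-1).\tag{9}$$
If $h_B<h_W$, then
$$k>N^2h_B^q\ge e^{qL/4},\qquad N\le Cn^q,\qquad L\le C\log n.\tag{10}$$
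Indeed, $N^2h_W^q=k$ and $(h_B/h_O)^2=(e^L-1)/L\ge e^{L/2}$, which gives the first claim. Next, $N^{2/q}\le h_W^{-2}<nL\le Cn\log N\le CnN^{1/q}$. This gives the second claim, and the third follows.

## A. Proof for Theorem 1

The upper bound follows from the upper bounds in Propositions 2 and 3. In the remaining case, $n=2$ and $h_B<h_W$, it is trivial because $N$ is bounded by (10). For the lower bound we use the second moment method with random signs [17].

*Step 1 (the base density).* Let $\beta$ be the density of a sum of independent uniform variables on $[-1/(2j^2),1/(2j^2)]$, $j\ge1$. This classical bump function is even, smooth, and supported in $[-1,1]$. Differentiating each of the first $r$ convolution factors once gives $\|\beta^{(r)}\|_1\le2^r(r!)^2$.

Let $g_0(x)=e^{-(|x|-5)_+}/12$ and $g=g_0*\beta$. Since $\log g_0$ is 1-Lipschitz,
$$|g^{(r)}|\le e^22^r(r!)^2g\le15^r(r!)^2g,\qquad r\ge1.\tag{A.1}$$
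Put $f_0=g^{\otimes d}$. It equals $c_0=12^{-d}$ on $[-4,4]^d$.

Compare $f_0$ with $f_0\{1+N^{-1/2}(f_0-R(f_0))\}$, taking all locations to be zero. Both lie in $\mathcal F$. Their values of $U_1$ differ by at least $2N^{-1/2}\{\int f_0^3-R(f_0)^2\}\ge cN^{-1/2}$. The chi-square divergence between the laws of the data is at most $(1+1/N)^N-1<2$. Le Cam's two-point bound gives $\mathrm{MSE}^*\ge c/N$.

*Step 2 (the perturbations).* Let $\chi=(\Lambda*\beta)^{\otimes d}$, where $\Lambda(x)=(1-|x|)_+$. Then $\chi$ is smooth and even, takes values in $[0,1]$, is supported in $[-2,2]^d$, and is positive on $[-1/2,1/2]^d$. Both $\tilde\chi$ and its gradient vanish on $2\pi\mathbb Z^d\setminus\{0\}$.

Fix an integer $T\ge1$ and a small constant $\eta\in(0,1]$. Put $D=T^d$ and $\delta=\eta T^{-2s}$, so that $\delta^2/D=\eta^2T^{-q}$. For $v\in\mathbb R^D$, indexed by $j\in\{T+1,\dots,2T\}^d$, define
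$$\psi_v(x)=(\delta/D)^{1/2}\chi(x)\sum_jv_j\cos(2\pi j\cdot x),\qquad f_v=f_0(1+\psi_v)=f_0+c_0\psi_v.$$
Then $\int\psi_v=0$ and $\int x\psi_v=0$. With $\delta_v=\delta|v|^2/D$,
$$R(\psi_v)\asymp\delta_v,\qquad\|\psi_v\|_{H^s}^2\le CT^{2s}\delta_v,\qquad\int_{|t_1|<T}|\tilde\psi_v|^2\le CT^{-q}\delta_v.\tag{A.2}$$

The first relation follows from periodicity and orthogonality of the cosines. The second follows in the same way from Leibniz's rule for integer $s$, and then from Hölder's inequality for general $s$. For the third, rapid decay of $\tilde\chi$ shows that the transform of each $\chi(x)\cos(2\pi j\cdot x)$ has squared integral at most $CT^{-q-d}$ over $|t_1|<T$. The Cauchy–Schwarz inequality over the $D$ terms then gives the claim.

Let $\mathcal G=\{v\in\{\pm1\}^D:\|\psi_v\|_\infty\le1\}$. For a sign vector $v$, the function $D^{-1/2}\sum_jv_j\cos(2\pi j\cdot x)$ is periodic, with gradient at most $CT^{1+d/2}$. Apply Hoeffding's inequality on a grid of $(CT^{1+d/2})^d$ points. It shows that $\|\psi_v\|_\infty^2\le C\delta\log(2T)\le C\eta$ for at least half of all sign vectors. So for small $\eta$, the set $\mathcal G$ contains at least half of them. For $v\in\mathcal G$ we have $f_v\in\mathcal F$ and
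$$R(f_v)-R(f_0)=c_0^2R(\psi_v)\ge c\delta.\tag{A.3}$$

*Step 3 (two mixtures).* Draw the $\mu_a$ independently from $\pi_0=\beta^{\otimes d}$. Let $P_0$ be the law of the data when $f=f_0$. Let $P_1$ be the law when $f=f_v$, with $v$ uniform on $\mathcal G$.

Put $Q=[-3,3]^d$, and let $Y$ record the indices and values of all observations outside $Q$. For $u\in[-1,1]^d$, the function $\psi_v(\cdot-u)$ is supported in $Q$ and integrates to zero, and $f_0(\cdot-u)$ is constant on $Q$. Hence $(\mu_1,\dots,\mu_k,Y)$ has the same law under both mixtures and is independent of $v$.

Given $Y$, the $\mu_a$ are independent, with densities that we call $\pi_a$. Under $P_0$, the density $\pi_a$ is also the posterior given the whole of sample $a$. Let $m_a\le n$ be the number of observations of sample $a$ in $Q$. Given $Y$, these observations are independent and uniform on $Q$ under $P_0$. Therefore
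$$\ell:=\frac{dP_1}{dP_0}=\frac1{|\mathcal G|}\sum_{v\in\mathcal G}\prod_a\int\prod_{j:X_{aj}\in Q}\{1+\psi_v(X_{aj}-u)\}\,\pi_a(u)\,du.\tag{A.4}$$

*Step 4 (smoothness of the posterior).* Let $\kappa_a=\sup_{|t_1|\ge T}|\tilde\pi_a(t)|\le1$. We claim that
$$E\kappa_a\le C\big(e^{-cT^2/n}+e^{-c\sqrt T}\big).\tag{A.5}$$

Write $p_u(x)=\prod_{j\le n}f_0(x_j-u)$ and $\partial=\partial/\partial u_1$. For $r\ge1$, the ratio $\partial^rp_u/(r!\,p_u)$ is the coefficient of $z^r$ in
$$\Pi(z)=\prod_{j\le n}\Big\{1+\sum_{l=1}^rz^lw_l(x_j-u)\Big\},\qquad w_l(y)=\frac{(-1)^lg^{(l)}(y_1)}{l!\,g(y_1)}.$$
Each $w_l$ has mean zero under $f_0$, and $|w_l|\le15^lr^{l-1}$ for $l\le r$ by (A.1). On the circle $|z|=\min(\sqrt{r/n},1/r)/30$, each inner sum therefore has mean zero and modulus at most $30|z|\le\sqrt{r/n}$. By independence,
$$\int|\Pi(z)|^2p_u\,dx\le(1+r/n)^n\le e^r.$$

Put $\Gamma_r=\max(\sqrt{nr},r^2)$. Cauchy's formula gives $\int|\partial^rp_u|dx\le r!\,|z|^{-r}e^{r/2}\le(50\Gamma_r)^r$. Also $\Gamma_r$ increases with $r$, and $\|\partial^l\pi_0\|_1\le(2\Gamma_r)^l$ for $l\le r$. Integration by parts and Leibniz's rule yield
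$$E\kappa_a\le T^{-r}E\|\partial^r\pi_a\|_1=T^{-r}\iint\big|\partial^r\{\pi_0(u)p_u(x)\}\big|\,dx\,du\le(52\Gamma_r/T)^r.$$
Put $T'=T/(52e)$ and take $r=\lfloor\min(T'^2/n,\sqrt{T'})\rfloor$. Then $E\kappa_a\le e^{-r}$, which also holds if $r=0$. This proves (A.5).

Now choose $T=\lceil\max(h_W^{-1},C_2h_B^{-1})\rceil$, with $C_2\ge1$ so large that $e^{-cT^2/n}\le e^{-qL/4}$ in (A.5). Then $T^q\ge Nn$. By (9), $N^{4/q}e^{-L}\le nL\le T^2$, so $Ne^{-cT^2/n}\le T^{q/2}$. It follows that
$$\Omega:=n\sum_a(\kappa_a+T^{-q})\quad\text{satisfies}\quad E\Omega\le CT^{q/2}.\tag{A.6}$$
The event $\mathcal A=\{\Omega\le2E\Omega\}$ depends only on $Y$. It has probability at least $1/2$ under both mixtures.

*Step 5 (the second moment).* Fix $Y$ for which $\mathcal A$ holds. Let $v,v'$ be independent and uniform on all of $\{\pm1\}^D$. Let $u_a,u_a'$ be independent draws from $\pi_a$, and write $E_u$ for expectation over these draws. Put
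$$\rho_a=\frac1{|Q|}\int\psi_v(x-u_a)\psi_{v'}(x-u'_a)dx,\qquad\bar\rho=\sum_am_aE_u\rho_a.$$
By (A.4), $E_0(\ell^2\mid Y)$ is the average over $v,v'\in\mathcal G$ of $E_u\prod_a(1+\rho_a)^{m_a}$. For such $v,v'$ we have $0\le1+\rho_a\le e^{\rho_a}$. Hence
$$E_0(\ell^2\mid Y)\le4E\exp\Big(\sum_am_a\rho_a\Big).$$

A bounded variable $V$ with an independent copy $V'$ satisfies
$$Ee^{V-EV}\le E\cosh(V-V')\le Ee^{V^2+V'^2}\le Ee^{2V^2}.$$
Apply this to each $m_a\rho_a$ with $v,v'$ fixed. The Cauchy–Schwarz inequality and convexity then give
$$E_0(\ell^2\mid Y)\le4E\exp\Big(\bar\rho+2n^2\sum_a\rho_a^2\Big)\le4\big(Ee^{2\bar\rho}\big)^{1/2}\Big(\frac1k\sum_aEe^{4Nn\rho_a^2}\Big)^{1/2}.\tag{A.7}$$

Let $F(v,v')$ be a bilinear form of operator norm at most $\alpha$. Conditioning on $v'$ gives $Ee^{yF}\le e^{y^2\alpha^2D/2}$ for all real $y$. Integrating this against a Gaussian density gives $Ee^{yF^2}\le(1-2y\alpha^2D)^{-1/2}$ whenever $0\le2y\alpha^2D<1$.

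For fixed $u_a,u_a'$, the form $\rho_a$ has norm at most $C\delta/D$ by (A.2). Thus $\alpha^2D\le C\eta^2T^{-q}\le C\eta^2/(Nn)$, and the last factor in (A.7) is bounded when $\eta$ is small.

The form $\bar\rho$ is symmetric and nonnegative. By Plancherel's identity and (A.2),
$$\bar\rho(v,v)=\frac1{|Q|}\sum_am_aR(\pi_a*\psi_v)\le C\Omega\,\delta|v|^2/D.$$
For this form, $\alpha^2D\le C\Omega^2T^{-q}\le C$ on $\mathcal A$. So the other factor in (A.7) is bounded too, and $E_0(\ell^21_{\mathcal A})\le C$.

*Step 6 (conclusion).* Since $\ell^2\le\min(\ell,1)(\ell+\ell^2)$, the Cauchy–Schwarz inequality gives
$$\tfrac14\le\{E_0(\ell1_{\mathcal A})\}^2\le(1+C)\,E_0\min(\ell,1).$$
So for every test between $P_0$ and $P_1$, the two error probabilities sum to at least $c$. By (A.3), every estimator has maximal MSE at least $c\delta^2\ge c\min(h_W,h_B)^{4s}$. Together with Step 1, this proves the theorem. ∎

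## B. Proof for Proposition 2

The mean of (4) is $(2\pi)^{-d}\int\tilde K(ht)|\tilde f(t)|^2dt$, so its bias is at most $Ch^{2s}$ in absolute value. Let $\zeta_1=\operatorname{Var}(K_h*f)(\varepsilon_1)$ and $\zeta_2=\operatorname{Var}K_h(\varepsilon_1-\varepsilon_2)$. The variance formula for U-statistics [18] gives
$$\operatorname{Var}\widehat U_W=\frac{2\{2(n-2)\zeta_1+\zeta_2\}}{kn(n-1)}.\tag{B.1}$$
Here $\zeta_1\le MR(f)\le M^2$ and $\zeta_2\le MR(K)h^{-d}$. The MSE is thus at most $C\{h^{4s}+N^{-1}+(Nnh^d)^{-1}\}$, and $h=h_W$ gives the upper bound.

For the converse, replace $K_h$ by a bounded even function $H$, and let $\epsilon^2$ be the maximal MSE. By (B.1), $\operatorname{Var}_{f_0}H(\varepsilon_1-\varepsilon_2)\le Nn\epsilon^2$.

Use Step 2 of Appendix A with $T=\lceil1/h_W\rceil$. Let $p_0$ be the density of $\varepsilon_1-\varepsilon_2$ under $f_0$, and let $p_1$ be its density under $f_v$, averaged over $\mathcal G$. Since $\mathcal G=-\mathcal G$, the difference $p_1-p_0$ is the average of $c_0^2\psi_v*\psi_v$. It is supported in $[-4,4]^d$, where $p_0\ge c$.

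Rapid decay of $\tilde\chi$ gives $\|\tilde\psi_v\|_\infty^2\le C\delta/D$, so $R(\psi_v*\psi_v)\le C\delta^2/D\le C/(Nn)$. Consequently
$$\Big|\int H(p_1-p_0)\Big|^2\le Nn\epsilon^2\int\frac{(p_1-p_0)^2}{p_0}\le C\epsilon^2.$$
Every bias is at most $\epsilon$ in absolute value, so (A.3) implies $c\delta\le C\epsilon$. Thus $\epsilon^2\ge ch_W^{4s}$. Step 1 of Appendix A gives $\epsilon^2\ge c/N$. ∎

## C. Proof for Proposition 3

Each $Z_a$ is unchanged by a translation of its sample. We may therefore assume that all observations have the same density $f\in\mathcal F$, with mean zero.

We first modify the estimator on a rare event. Replace $A_a$ by zero if one of its coordinates exceeds $\sqrt{8M}$ in absolute value. By Chebyshev's inequality, this has probability at most $d\,2^m8^{-m/2}$. Also extend the second block to an infinite independent sequence, and let the product run to $\nu_a$. We have $P(\nu_a>m)\le e^{m/4}2^{-m}$.

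Because of the truncation to $[0,M]$, these changes alter the MSE by at most $Cke^{-cn}$, which is at most $C/N$ by (10). Truncation cannot increase the error. It therefore suffices to bound the MSE of (5) after the modification.

Dropping the index $a$, write $Z=\phi W$, where $\phi$ is the empirical characteristic function of the third block and
$$W(t)=e^{-it\cdot A}\prod_{j\le\nu}\Big(1-\frac{it\cdot(X_j'-A)}\lambda\Big).$$
The factors $\phi$ and $W$ are independent. For independent copies $V_j$ of an integrable variable $V$, we have $E\prod_{j\le\nu}V_j=\exp\{\lambda(EV-1)\}$. Applying this conditionally on $A$ gives
$$EW(t)=1,\qquad E|W(t)|^2\le e^{C_1|t|^2/n}=:1+\omega(t).\tag{C.1}$$
Thus $EZ=\tilde f$. With $T=1/h$, the bias of (5) is at most $MT^{-2s}$ in absolute value.

Work in the real Hilbert space of functions on $\{|t|\le T\}$ with $y(-t)=\overline{y(t)}$, with inner product $(2\pi)^{-d}\int y_1\overline{y_2}$. Let $\Sigma$ be the covariance operator of $Z$. By the Hoeffding decomposition, the variance of (5) is
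$$\frac4k\langle\Sigma\tilde f,\tilde f\rangle+\frac2{k(k-1)}\|\Sigma\|_{HS}^2.\tag{C.2}$$
The two terms in $Z-\tilde f=(\phi-\tilde f)W+\tilde f(W-1)$ are uncorrelated, so $\Sigma=\Sigma_1+\Sigma_2$ accordingly. Put
$$B=e^{C_1T^2/n},\qquad J=\int_{|t|\le T}|\tilde f|^2\max(\omega,\sqrt\omega)\,dt.$$

For a fixed $y$, the quantity $\langle\phi,y\rangle$ is the sample mean of a real function with squared integral $\|y\|^2$. Its variance is at most $M\|y\|^2/m$. Conditioning on $W$ therefore gives
$$\langle\Sigma_1y,y\rangle\le\frac Cn\int|y|^2(1+\omega).$$
Hence $\|\Sigma_1\|_{op}\le CB/n$. Also $\operatorname{tr}\Sigma_1\le CBT^d/n$, because $E|\phi(t)-\tilde f(t)|^2\le1/m$. It follows that
$$\langle\Sigma_1\tilde f,\tilde f\rangle\le C(1+J)/n,\qquad\|\Sigma_1\|_{HS}^2\le CB^2T^d/n^2.$$
Since $E|W-1|^2\le\omega$, Minkowski's inequality gives $\langle\Sigma_2\tilde f,\tilde f\rangle\le J^2$. We also have $\|\Sigma_2\|_{HS}\le\operatorname{tr}\Sigma_2\le J$.

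It remains to bound $J$. For $|t|\le\sqrt n$,
$$\max(\omega,\sqrt\omega)\le C|t|/\sqrt n\le C(n^{-1/2}+n^{-s})(1+|t|^2)^s,$$
as one sees by treating $s\ge1/2$ and $s<1/2$ separately. For $\sqrt n<|t|\le T$, the same maximum is at most $Bn^{-s}|t|^{2s}$. So $J\le C(n^{-1/2}+Bn^{-s})$. Using $J/N\le1/N+J^2/k$, we find that (C.2) is at most
$$C\Big(\frac1N+\frac{B^2n^{-2s}}k+\frac{B^2T^d}{N^2}\Big).$$

Take $T=1/(C_0h_B)$ with $C_0^2=\max(1,16C_1/q)$, so that $B^2\le e^{qL/8}$. By (9) and (10),
$$\frac{B^2n^{-2s}}k\le L^{2s}e^{-qL/8}h_B^{4s}\le Ch_B^{4s},\qquad\frac{B^2T^d}{N^2}\le\frac{B^2h_B^{4s}}{N^2h_B^q}\le h_B^{4s}.$$
The squared bias is also at most $Ch_B^{4s}$. ∎

## D. Proof for Corollary 4

Put $N_0=(n\log n)^{2s}$. If $h_B<h_W$, then $h_B^{4s}\ge c/N_0$ by (9) and (10). So Theorem 1 gives the lower bound in (6) for all $d$ and $s$. With Proposition 2, this yields
$$\mathrm{MSE}_W^*/\mathrm{MSE}^*\le C\{1+(Nn)^{-4s/q}\min(N,N_0)\}.$$
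The last term is largest at $N=N_0$, where it equals $(n^{d-2}\log^dn)^{2s/q}$. For $d=1$ this is bounded, which proves (i). For $d\ge2$ it gives the upper bound in (7).

Now let $s>d/4$, and put $\epsilon=4/q-1/(2s)>0$ and $y=N^{1/(2s)}/n$. Considering $y\le1$ and $y>1$ separately, we get
$$L=\log(1+yN^\epsilon)\ge c\min(y,\log n).$$
Thus $h_B^{4s}\le C(1/N+1/N_0)$, and (6) follows.

By (6), the rate is $O(1/N)$ exactly when $N=O(\max(N_0,n^{4s/d}))$. For $d\ge2$ this means $N=O(N_0)$. Finally, since $s>1/2$ in part (ii), the choice $k=\lceil N_0/n\rceil$ gives $N\asymp N_0$ and attains (7). ∎

## E. Proof for Theorem 5

*Upper bound.* We may assume $n\ge6$, since the functionals are bounded. We may also assume $s\le1/4$, since the classes are nested and the claimed rate is already $1/n$ at $s=1/4$. Let $K$ be Gaussian and $h=h_W$.

Take independent $\varepsilon_1,\dots,\varepsilon_6$ with density $f$. Put
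$$\Delta=|\varepsilon_3-\varepsilon_4|+|\varepsilon_3-\varepsilon_5|,\qquad\tau=E\Delta,\qquad\mu=E\varepsilon_1.$$
We have $E\Delta^2\le C$ and $P(\Delta\le y)\le(2My)^2$. Hence $E\Delta^{-1}\le C$, and $\tau\ge c_1$ for a constant $c_1>0$. The functions
$$H_1=\Delta K_{h\Delta}(\varepsilon_1-\varepsilon_2),\qquad H_2=(\varepsilon_1-\varepsilon_6)K_{h\Delta}(\varepsilon_1-\varepsilon_2)$$
are invariant under changes of location and scale. Let $V_1,V_2$ be their averages over all ordered six-tuples of distinct observations from a common sample.

For $\gamma(x)=1$ or $x$ and any $b>0$, Plancherel's identity gives
$$\Big|\int\gamma f\,(K_b*f-f)\Big|\le Cb^{2s}\|\gamma f\|_{H^s}\|f\|_{H^s}.$$
Conditioning on $\Delta$, we obtain $EV_1=\tau U_1+O(h^{2s})$ and $EV_2=U_2-\mu U_1+O(h^{2s})$.

Integrating first over $\varepsilon_2$ shows that $EH_1^2+EH_2^2\le C/h$. It also shows that the conditional means of $H_1$ and $H_2$, given all variables except $\varepsilon_2$, are bounded in absolute value by $M\Delta$ and $M|\varepsilon_1-\varepsilon_6|$. Given all variables except $\varepsilon_1$, the corresponding bounds are
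$$M\Delta\qquad\text{and}\qquad|K_{h\Delta}*(xf)|(\varepsilon_2)+M|\varepsilon_6|.$$
All four bounds have second moment at most $C$. Thus the first Hoeffding projections of the symmetrized kernels have bounded variance, and
$$\operatorname{Var}V_1+\operatorname{Var}V_2\le\frac Ck\Big(\frac1n+\frac1{n^2h}\Big).$$

From the first sample, compute the mean $\widehat\mu$ and the average $\widehat\tau$ of $\Delta$ over disjoint triples. Both have MSE at most $C/n$. Let $\widehat U_1$ be $V_1/\max(\widehat\tau,c_1)$ truncated to $[0,M]$, and let $\widehat U_2=V_2+\widehat\mu\widehat U_1$. Then
$$|\widehat U_1-U_1|\le c_1^{-1}\big(|V_1-\tau U_1|+M|\widehat\tau-\tau|\big),$$
$$|\widehat U_2-U_2|\le|V_2-U_2+\mu U_1|+M|\widehat\mu-\mu|+\sqrt M\,|\widehat U_1-U_1|.$$
So both estimators have MSE at most $C(n^{-1}+h_W^{4s})$.

*Lower bound.* Let $\theta=n^{-1/2}$, and compare $f_0$ with $(1+\theta)f_0((1+\theta)(x-\theta))$. Each of $U_1$ and $U_2$ changes by at least $\theta R(f_0)$. Choose $\mu_a,\sigma_a$ for $a\ge2$ so that those populations have density $f_0$ in both cases. By (A.1), $\log f_0$ has a bounded second derivative, so Taylor expansion bounds the Kullback–Leibler divergence of the first sample by $Cn\theta^2=C$. The two-point bound gives the term $c/n$.

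Next repeat Steps 2–6 of Appendix A with all $\sigma_a=1$ and with $\mu_1=0$. Now $\pi_1$ is a point mass and $\kappa_1=1$. This adds at most $n\le T^{q/2}$ to $\Omega$, so (A.6) and the rest of the argument are unchanged.

Translate $f_0$ and all the $f_v$ to the right by 3. The resulting densities belong to the class in the theorem. They are separated in $U_1$ by (A.3), and in $U_2$ by
$$c_0^2\int(x+3)(2\psi_v+\psi_v^2)\,dx\ge c_0^2R(\psi_v)\ge c\delta.$$
Both minimax errors are therefore at least $c\{n^{-1}+\min(h_W,h_B)^{4s}\}$. Since $n^{-1}\ge N^{-1}$, Theorem 1 and Corollary 4(i) show that this is at least $c(n^{-1}+h_W^{4s})$. ∎
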